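\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Separations Between Permutation Invariant\\ Recurrent Models and DeepSets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network can be much smaller than a DeepSets model that computes the same permutation invariant function. Cohen-Karlik, Ben David and Globerson gave an RNN with three hidden neurons for which DeepSets needs $\Omega(\log n)$ neurons on inputs of $n$ bits. We improve this bound exponentially and determine the largest possible gap. A single permutation invariant RNN with \emph{two} hidden neurons forces DeepSets of any depth to use $\Omega(\sqrt n)$ parameters and $\Omega(n^{1/3})$ neurons, even to beat a constant predictor by a fixed margin. Both bounds are optimal, since DeepSets of these sizes exactly implement every invariant RNN of constant size.

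The same RNN also requires polynomial size from self-attention models. On alphabets of about $n$ letters we obtain a lower bound of $\Omega(n)$ parameters, which is optimal up to a logarithmic factor. All models use exact real arithmetic. On bits, a polynomial gap for a fixed RNN with rational parameters would imply $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$.
\end{abstract}

\section{Introduction}
Many learning problems take an unordered collection as input. The standard model for such problems is DeepSets \citep{zaheer}, which encodes each element, adds the encodings and decodes the sum:
\begin{equation}\label{eq:deepsets}
F(x_1,\dots,x_n)=\rho\Big(\sum_{i=1}^n\varphi(x_i)\Big).
\end{equation}
Over a finite alphabet every permutation invariant function has this form. What distinguishes architectures is therefore the size they need.

Cohen-Karlik, Ben David and Globerson \citep{ckbg} showed that recurrence can reduce this size. Their Theorem on compact RNNs uses the parity of $n=2^K$ bits, which has an RNN with three hidden neurons and requires $\Omega(K)$ neurons from DeepSets. Parity cannot give more, because a ReLU network of size $O(\log n)$ computes it from the number of ones \citep{telgarsky}. This leaves a basic question: how large can the advantage of an invariant RNN be?

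We answer this question for Boolean inputs. Our RNN has the same form as the one in \citep{ckbg}, with one neuron fewer:
\begin{equation}\label{eq:cell}
s_t=\sigma(s_{t-1}+x_t)-3\,\sigma(s_{t-1}+x_t-2),\qquad \sigma(z)=\max\{z,0\}.
\end{equation}
For almost every initial state in $[0,2]$, DeepSets needs $\Omega(2^{K/3})$ neurons and $\Omega(2^{K/2})$ parameters to approximate it. No invariant RNN of constant size requires more.

The reason is that a zero leaves the state unchanged, while a one applies a chaotic map. The order of the inputs is thus irrelevant, and each additional one exposes new information about the initial state. A DeepSets model sees only the number of ones, so its decoder has to reproduce an entire orbit. It may store the initial state exactly, but it cannot reuse its neurons to follow the orbit. Its best strategy is to store the orbit at regularly spaced checkpoints and to simulate the steps between them.

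Section~\ref{sec:form} fixes the models. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:opt} shows that it is optimal. Section~\ref{sec:ext} treats other invariant architectures and larger alphabets. Section~\ref{sec:related} discusses related work and the origin of the tools we use.

\section{Formulation}\label{sec:form}
A \emph{ReLU network} is a directed acyclic graph. Each hidden neuron applies $\sigma$ to an affine function of its predecessors, and each output node is a sink that computes an affine function of its predecessors. There is one real parameter for each edge and one for each non-input node. We write $W$ for the number of parameters, $U$ for the number of hidden neurons, and $L$ for the depth, which is the largest number of non-input nodes on a path. Thus $U<W$ and $L\le U+1$. Skip connections are allowed, and the weights are arbitrary real numbers that may depend on $n$.

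An RNN consists of an initial state $s_0$, an update $s_t=f(s_{t-1},x_t)$ and an output $g(s_n)$, where $f$ and $g$ are ReLU networks. We use the stronger of the two notions of invariance in \citep{ckbg}, and impose it on all sequences.

\begin{definition}
An RNN is subset-permutation invariant over $\cX$ if, for every $t$ and all $x_1,\dots,x_t\in\cX$, permuting $x_1,\dots,x_t$ does not change $s_t$.
\end{definition}

For $x\in\{0,1\}^n$ we write $|x|$ for the number of ones. Our constructions use two gadgets. For integers $y$ and $a$, the \emph{threshold} is
\[
\one[y\ge a]=\sigma(y-a+1)-\sigma(y-a).
\]
For $e\in\{0,1\}$ and $|y|\le M$, the \emph{gate} is
\[
e\,y=\sigma\big(y-M(1-e)\big)-\sigma\big(-y-M(1-e)\big).
\]
A suitable $M$ exists whenever there are finitely many inputs. Since $y=\sigma(y)-\sigma(-y)$, an intermediate affine quantity can be stored in two neurons.

\section{A Two-Neuron RNN That Is Hard for DeepSets}\label{sec:lower}
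Let $h_n(x)=s_n$ be the output of the RNN \eqref{eq:cell}. We compare DeepSets with the predictor that always outputs $7/6$.

\begin{theorem}\label{thm:main}
For every $s_0\in[0,2]$, the RNN \eqref{eq:cell} is subset-permutation invariant over $\{0,1\}$. Moreover, fix distributions $\cD_n$ on $\{0,1\}^n$ and let $p_n=\max_k\Pr_{\cD_n}[|x|=k]$. For almost every $s_0\in[0,2]$, the following holds for all sufficiently large $n$. If $F$ has the form \eqref{eq:deepsets}, where $\varphi$ is any map into any dimension and $\rho$ is a ReLU network with $W$ parameters, $U$ neurons and depth $L$, then
\begin{equation}\label{eq:main}
\E_{\cD_n}(F-h_n)^2\ \ge\ \E_{\cD_n}\big(\tfrac76-h_n\big)^2-C\,p_n\,W\min\{U+\log n,\ L\log n\}.
\end{equation}
Here $C$ is an absolute constant.
\end{theorem}

One initial state thus works for all large lengths, and only the decoder is counted. If $|x|$ is uniform on $\{0,\dots,n\}$, a decoder with $o(\sqrt n)$ parameters improves on the constant predictor by $o(1)$. If $x$ is uniform on $\{0,1\}^n$, the same holds for $o(n^{1/4})$ parameters. In terms of implementation size, we get the following.

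\begin{corollary}\label{cor:size}
For almost every $s_0\in[0,2]$ and all large $n$, every DeepSets model that is within $1/20$ of $h_n$ on $\{0,1\}^n$ has a decoder with
\[
W=\Omega(\sqrt n),\qquad U=\Omega(n^{1/3}),\qquad W=\Omega\Big(\frac{n}{L\log n}\Big).
\]
If the decoder is layered with a fixed width, as in \citep{ckbg}, then $U=\Omega(\sqrt{n/\log n})$.
\end{corollary}

On $[0,2]$, the update \eqref{eq:cell} is the identity when $x_t=0$. When $x_t=1$ it is the map $T:[0,2]\to[0,2]$ given by
\[
T(s)=\begin{cases}s+1,&0\le s\le1,\\ 4-2s,&1\le s\le 2.\end{cases}
\]
Write $z_k=T^k(s_0)$. Let $\mu$ be the distribution with density $1/3$ on $[0,1)$ and $2/3$ on $[1,2]$. The proof rests on two lemmas. The first says that a fixed list of guesses is unlikely to contain a good prediction of the orbit.

\begin{lemma}\label{lem:guess}
Let $\pi_0,\dots,\pi_n$ be a probability vector with entries at most $p$, and let $G\subset[0,2]^{n+1}$ be finite and nonempty. For $y\in G$ define the advantage
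\[
A(y)=\sum_{k=0}^n\pi_k\Big[\big(\tfrac76-z_k\big)^2-(y_k-z_k)^2\Big].
\]
If $s_0\sim\mu$ and $t>0$, then $\max_{y\in G}A(y)\le800\,p\,(\ln|G|+t)$ with probability at least $1-e^{-t}$.
\end{lemma}

The second says that small networks make few guesses. To \emph{round at resolution $1/m$} means to clip to $[0,2]$ and then round up to a multiple of $1/m$. This increases the squared distance to any point of $[0,2]$ by at most $4/m$.

\begin{lemma}\label{lem:count}
Let $n\ge2$ and $W\le n$. Consider all ReLU networks $\rho:\R\to\R$ with $W$ parameters, $U$ neurons and depth $L$. Let $G_{W,U,L}$ be the set of their vectors $(\rho(0),\dots,\rho(n))$, rounded at resolution $1/n$. Then
\[
|G_{W,U,L}|\le 2^{O(W\min\{U+\log n,\ L\log n\})}.
\]
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The state after any sequence with $k$ ones is $z_k$. This proves invariance and shows that $h_n(x)=z_{|x|}$.

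As observed in \citep{ckbg}, the encoder can be removed on Boolean inputs, because
\[
\sum_i\varphi(x_i)=n\varphi(0)+|x|\,\big(\varphi(1)-\varphi(0)\big).
\]
At each node of $\rho$, merge the edges coming from the inputs into one edge coming from $|x|$, and adjust the bias. This gives a network $\tilde\rho:\R\to\R$ with $F(x)=\tilde\rho(|x|)$, and increases none of $W,U,L$. It suffices to prove \eqref{eq:main} for such networks. We may also assume $W\le n$. Otherwise, since $p_n\ge1/(n+1)$, the right side of \eqref{eq:main} is negative for large $C$.

Draw $s_0\sim\mu$. Apply Lemma~\ref{lem:guess} to each nonempty $G_{W,U,L}$, with $\pi_k=\Pr_{\cD_n}[|x|=k]$ and $t=5\ln n$. These sets do not depend on $s_0$, and there are at most $n^3$ of them. Hence, with probability at least $1-n^{-2}$, all the networks satisfy
\[
\E\big(\tfrac76-h_n\big)^2-\E(F-h_n)^2\le800\,p_n\big(\ln|G_{W,U,L}|+5\ln n\big)+\frac4n .
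\]
By Lemma~\ref{lem:count} and $p_n\ge1/(n+1)$, this implies \eqref{eq:main}. The failure probabilities are summable, so by the Borel--Cantelli lemma only finitely many $n$ fail, almost surely. Finally, $\mu$ and Lebesgue measure on $[0,2]$ have the same null sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Take $|x|$ uniform on $\{0,\dots,n\}$. If $|s-\frac76|\le\frac16$, then $T(s)=4-2s\ge\frac43$. So at least one of any two consecutive $z_k$ is at distance at least $1/6$ from $7/6$, and the constant predictor has loss at least $1/108$. The loss of $F$ is at most $1/400$. Theorem~\ref{thm:main}, applied to $\tilde\rho$, gives
\[
W(U+\log n)=\Omega(n)\qquad\text{and}\qquad WL\log n=\Omega(n).
\]
The first bound follows from $U<W$. The second follows because $\tilde\rho$ has one input and one output, and hence at most $(U+2)^2$ parameters. The third is immediate. With $l$ hidden layers of width $d$, the network $\tilde\rho$ has $WL=O(l^2d^2)=O(U^2)$, which gives the last claim.
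\end{proof}

\section{Optimality of the Separation}\label{sec:opt}
We next ask whether a different RNN could do better. We consider in turn the size of the gap, the number of recurrent neurons, and the use of a real initial state.

\subsection{Simulating Invariant RNNs with DeepSets}
The first three bounds of Corollary~\ref{cor:size} are matched for every RNN of constant size, even if exact implementation is required.

\begin{theorem}\label{thm:upper}
Fix $H$ and $\delta>0$. Consider an RNN whose networks $f,g$ have at most $H$ parameters and whose output is permutation invariant on $\{0,1\}^n$. This output has exact DeepSets implementations with $\varphi(x)=x$ and with each of the following decoders:
\begin{enumerate}
\item[(a)] a decoder with $O(\sqrt n)$ parameters;
\item[(b)] a decoder with $O(n^{1/3})$ neurons;
\item[(c)] for any $L_0\le L\le n^{1/2-\delta}$, a decoder of depth at most $L$ with $O(n/(L\log n))$ parameters.
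\end{enumerate}
The implied constants and $L_0$ depend only on $H$ and $\delta$.
\end{theorem}

We use two standard constructions, which are proved in the Appendix for completeness.

\begin{lemma}\label{lem:table}
Let $r\ge1$ be an integer and let $v_0,\dots,v_{N-1}\in\R^D$. There is a network of constant depth, with $O(DN)$ parameters and $O(D\sqrt N)$ neurons, that maps each integer $0\le k<Nr$ to $v_{\lfloor k/r\rfloor}$.
\end{lemma}

\begin{lemma}\label{lem:flat}
Consider a network with $u$ neurons, at most $D$ inputs and at most $D$ outputs. On any finite set of points it agrees with a network of depth at most three with $O(D^2(u+1)2^u)$ parameters.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $1\le r\le n$. For $0\le j\le\lfloor n/r\rfloor$, let $b_j=\min\{jr,n-r\}$. Let $a_j$ be the state of the RNN after $b_j$ ones followed by $n-r-b_j$ zeros.

Given $k=|x|$, the decoder uses Lemma~\ref{lem:table} to retrieve $(a_j,b_j)$ for $j=\lfloor k/r\rfloor$. It sets $i=k-b_j$, which lies in $\{0,\dots,r\}$. Starting at $a_j$, it applies $r$ copies of $f$ to the bits $\one[i\ge1],\dots,\one[i\ge r]$, and then applies $g$. The result is the output of the RNN on a sequence of length $n$ with exactly $k$ ones. By invariance, this is its output on $x$.

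The decoder has $O(n/r+r)$ parameters and $O(\sqrt{n/r}+r)$ neurons. Taking $r=\lceil\sqrt n\rceil$ proves (a), and taking $r=\lceil n^{1/3}\rceil$ proves (b).

For (c) we may assume that $n$ is large. Let $\tau=\lfloor\delta\log_2n/(H+2)\rfloor$. A block of $\tau$ steps, including its thresholds, is a network with at most $(H+2)\tau$ neurons whose inputs are the state and $i$. By Lemma~\ref{lem:flat}, it can be replaced by a network of constant depth with $O(n^\delta\log n)$ parameters. If $L_0$ is large enough, then $\Theta(L)$ such blocks fit in depth $L$ together with the table and $g$. This gives $r=\Theta(L\log n)$, and the number of parameters is
\[
O\Big(\frac{n}{L\log n}+Ln^\delta\log n\Big).
\]
The first term dominates because $L^2n^\delta\log^2n\le n^{1-\delta}\log^2n$.
\end{proof}

\subsection{One Neuron Is Not Enough}
With one hidden neuron, a cell of the form used here and in \citep{ckbg} gives at most a logarithmic gap.

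\begin{proposition}\label{prop:one}
Suppose that $s_t=w_1\sigma(w_2x_t+w_3s_{t-1}+b)+b'$ has a scalar state, and that $s_n$ is permutation invariant on $\{0,1\}^n$. Then $s_n$ has a DeepSets implementation with $O(\log n)$ parameters.
\end{proposition}

\begin{proof}
The maps $f_0=f(\cdot,0)$ and $f_1=f(\cdot,1)$ each consist of an affine map followed by clipping to a possibly unbounded interval. Such maps are closed under composition, so every iterate of $f_0$ or $f_1$ has a network of constant size.

The binary digits of $k=|x|$ and of $n-k$ can be extracted with $O(\log n)$ parameters, by repeatedly thresholding at a power of two and subtracting. For each $j$, use gates to apply the iterate $f_1^{2^j}$ exactly when digit $j$ of $k$ is one. Then do the same for $f_0$ and $n-k$. This computes $f_0^{n-k}(f_1^k(s_0))=s_n$.
\end{proof}

\subsection{The Role of Precision}
The weights in \eqref{eq:cell} are small integers, but $s_0$ is a real number. Since $T$ is $2$-Lipschitz, keeping $n+O(1)$ bits of $s_0$ preserves Corollary~\ref{cor:size} at length $n$, with tolerance $1/40$. Obtaining a polynomial gap with a fixed number of bits would settle a long-standing problem in circuit complexity.

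\begin{proposition}\label{prop:precision}
Fix an RNN with rational weights and a rational initial state, whose output on Boolean sequences is permutation invariant and lies in $[0,2]$. If $\mathsf{EXP}\subseteq\mathsf{P/poly}$, then DeepSets with $(\log n)^{O(1)}$ parameters approximates it within $1/20$ on $\{0,1\}^n$.
\end{proposition}

\begin{proof}
Given $n$ and $k$ in binary, the output on a sequence with $k$ ones can be computed exactly in time $n^{O(1)}$, since all numbers that arise have $O(n)$ bits. The $40$ predicates ``the output exceeds $j/20$'', for $0\le j<40$, are therefore in $\mathsf{EXP}$. By assumption they have circuits of size $(\log n)^{O(1)}$. The decoder extracts the digits of $k$ as above and simulates these circuits, using $\sigma(y+y'-1)$ for AND and $1-y$ for NOT. It outputs the sum of the predicates divided by $20$.
\end{proof}

\section{Other Architectures and Larger Alphabets}\label{sec:ext}

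\subsection{Stacked Pooling and Self-Attention}
The RNN \eqref{eq:cell} remains hard for richer invariant architectures. A \emph{program of size $S$} takes $k$ as input, executes $S$ instructions and outputs the last value. Each instruction introduces a real constant, or applies one of $+,-,\times,/,\exp$ or $\one[\,\cdot>\cdot\,]$ to earlier values. Division by zero returns zero.

\begin{theorem}\label{thm:programs}
Let $|x|$ be uniform on $\{0,\dots,n\}$. For every $\eta>0$ there is $c>0$ such that, for almost every $s_0\in[0,2]$ and all large $n$, every program $Q$ of size at most $cn^{1/4}$ satisfies
\[
\E\big(Q(|x|)-h_n(x)\big)^2\ge\E\big(\tfrac76-h_n(x)\big)^2-\eta .
\]
For programs without $\exp$, the same holds up to size $c\sqrt n$.
\end{theorem}

\begin{proof}
Consider a class of predicates with $d$ real parameters, evaluated by $t$ arithmetic operations and comparisons. Its VC dimension is $O(dt)$, and it is $O(d^2t^2)$ if exponentials are also allowed \citep[Theorems 8.4 and 8.14]{ab}.

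Let $S$ be the size bound. Fix the instructions and treat the constants as parameters. In either case the predicates $(k,\theta)\mapsto\one[Q(k)>\theta]$ have VC dimension at most $\gamma n$, where $\gamma\to0$ as $c\to0$. Round the outputs at resolution $1/m$, with $m=\lceil8/\eta\rceil$. This adds at most $\eta/2$ to the loss, and the rounded vector is determined by the predicate at $2m(n+1)$ points. There are $2^{O(S\log S)}=2^{o(n)}$ instruction lists. By the Sauer--Shelah lemma, the set $G$ of all rounded vectors satisfies
\[
\ln|G|\le\gamma n\ln(4em/\gamma)+o(n).
\]
Take $c$ small and $n$ large. Lemma~\ref{lem:guess} with $t=2\ln n$ bounds the advantage of every vector in $G$ by $\eta/2$, except with probability $n^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

To apply this, take a stack of softmax self-attention layers and ReLU layers with residual connections, followed by sum, mean or max pooling and a ReLU decoder. Assume that there is no positional encoding, masking, layer normalization or weight tying between layers. On Boolean inputs each layer holds at most two distinct token vectors, and each sum over positions has the form $ka+(n-k)b$. A model with $W$ parameters is thus a program of size $O(W)$. At any depth it needs $W=\Omega(n^{1/4})$ to beat the constant predictor by a fixed margin. The same reasoning gives $W=\Omega(\sqrt n)$ for ReLU models with any number of sum, mean or max pooling layers, since these use no exponentials.

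\subsection{A Linear Lower Bound}
Larger alphabets allow a larger gap. In this subsection both $\varphi$ and $\rho$ are ReLU networks, and $W$ and $U$ are totals over the two.

\begin{theorem}\label{thm:alphabet}
There is a fixed RNN with integer weights and initial state zero that has the following property. For all large $n$ and all $1\le q\le n^2$, it is subset-permutation invariant over some alphabet $\cX\subset\R^2$ of $q+1$ letters, and every DeepSets model within $1/20$ of its output on $\cX^n$ has
\[
W=\Omega\big(\min\{n,\sqrt{qn}\}\big)\qquad\text{and}\qquad U=\Omega\big((qn)^{1/3}\big).
\]
\end{theorem}

Thus $q=n$ forces $\Omega(n)$ parameters, and $q=n^2$ forces $\Omega(n)$ neurons.

\begin{proof}
The letters are $(0,0)$ and $(j,\alpha_j)$ for $1\le j\le q$, where the $\alpha_j\in[0,2]$ are chosen below. The state $(m,z)$ starts at $(0,0)$. On input $(j,\alpha)$ it becomes
\[
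(j,\alpha)\ \text{ if } j>m,\qquad (m,T(z))\ \text{ if } j=m,\qquad (m,z)\ \text{ if } j<m.
\]
The first coordinate is $m+\sigma(j-m)$. The second is computed by thresholds and by gates with $M=2$. This is a fixed network with integer weights, and we let it output $z$. If the largest index in a sequence is $j\ge1$ and it occurs $k$ times, the state is $(j,T^{k-1}(\alpha_j))$. The only other sequences consist of copies of $(0,0)$. This proves invariance.

Next we store a word in each letter. Let $J=[\frac13,\frac43]$, $\psi_0(y)=1-y/2$ and $\psi_1(y)=1+y/4$. Then $T^2(\psi_b(y))=y$ for $y\in J$ and $b\in\{0,1\}$. Also,
\[
\psi_0(J)=\big[\tfrac13,\tfrac56\big]\subset J,\qquad \psi_1(J)=\big[\tfrac{13}{12},\tfrac43\big]\subset J.
\]
Let $N=\lceil n/2\rceil$. Given an array of bits $\omega=(\omega_{j,i})$ with $1\le j\le q$ and $0\le i<N$, set
\[
\alpha_j=\psi_{\omega_{j,0}}\circ\dots\circ\psi_{\omega_{j,N-1}}(1).
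\]
Then $T^{2i}(\alpha_j)\in\psi_{\omega_{j,i}}(J)$. Any DeepSets model within $1/20$ of the RNN therefore satisfies
\begin{equation}\label{eq:bits}
\omega_{j,i}=\one\Big[\rho\big((2i+1)\varphi(j,\alpha_j)+(n-2i-1)\varphi(0,0)\big)>1\Big].
\end{equation}

We count the arrays for which \eqref{eq:bits} can hold with $(W+q)(U+\log n)\le cqn$, where $c<1$ is a small constant. Fix the graphs of $\varphi$ and $\rho$, and regard their parameters and the $\alpha_j$ as $W+q$ variables. Each expression in \eqref{eq:bits} evaluates $\sigma$ at most $2U$ times. Once we specify which of these evaluations are active, all pre-activations and the output are polynomials of degree at most $U+3$. As in the proof of Lemma~\ref{lem:count}, the array is determined by the signs of at most $qN2^{2U}(2U+1)$ such polynomials. By \eqref{eq:warren} in the Appendix, this leaves $2^{O((W+q)(U+\log n))}$ arrays.

Since $W\le n^3$, there are $2^{O(W\log n)}$ pairs of graphs for each $W$. The total is at most $n^{O(1)}2^{O(cqn)}$, which is less than $2^{qN}$ for small $c$ and large $n$. Choose an array that was not counted. Every model that approximates the RNN on the resulting alphabet has
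\[
(W+q)(U+\log n)>cqn.
\]
If $U+\log n\ge cn/2$, then $W>U=\Omega(n)$ and both claims hold. Otherwise $W(U+\log n)\ge cqn/2$, which gives $W=\Omega(\sqrt{qn})$. For the neuron bound, let $\varphi$ output its inputs and hidden activations, and absorb its former output layer into $\rho$. This preserves the function and $U$, and leaves $O((U+1)^2)$ parameters. Hence $(U+1)^2(U+\log n)=\Omega(qn)$.
\end{proof}

For $q=n$ the parameter bound is optimal up to a logarithmic factor, by the following result. Its proof is in the Appendix.

\begin{proposition}\label{prop:sort}
Let $|\cX|=q$. Every RNN of constant size whose output is permutation invariant on $\cX^n$ has an exact DeepSets implementation with $O((n+q)\log(n+q))$ parameters.
\end{proposition}

\section{Related Work}\label{sec:related}
The closest work is \citep{ckbg}, from which we take the problem, the form of the cell and the reduction to a decoder with one input. To our knowledge, its logarithmic bound was the best separation between invariant RNNs and DeepSets on bits.

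Several works bound the dimension of the sum in \eqref{eq:deepsets} for continuous inputs \citep{wag19,wag22,syed}. In particular, exactly representing the maximum of $n$ reals, which is a small recurrence, takes dimension $n$ \citep{wag19}. Zweig and Bruna \citep{zweig} separate DeepSets exponentially from relational networks, assuming analytic activations. Dimension arguments cannot give our results: on a finite alphabet, encoding letter $j$ by $(n+1)^j$ makes dimension one sufficient. Bhattacharyya \citep{bhatt} proves nearly linear parameter bounds for DeepSets with noisy sums, on Boolean vectors of dimension larger than $\log_2 n$. These separate DeepSets from pairwise models. That paper also simulates general networks by first sorting the input, as Proposition~\ref{prop:sort} does.

Our tools have a long history. Counting networks through the signs of polynomials is due to \citep{warren,gj,bmm,bhlm}, and Lemma~\ref{lem:count} follows these works. The VC bound with exponentials rests on \citep{km}. VC arguments have been applied to transformers by Kozachinskiy et al.\ \citep{koz}, who compare them with RNNs on indexing, and by Dooley et al.\ \citep{dooley}, who show that fixed-size transformers fail on some symmetric functions over six letters. Reading many bits from one real number is classical for RNNs \citep{ss,ks} and for feed-forward networks \citep{bmm}. It underlies the memorization of $N$ separated points with $\tilde O(\sqrt N)$ parameters \citep{vardi}. Theorem~\ref{thm:upper} follows the same pattern of a lookup followed by iteration, and part (c) adapts the extraction of several bits per layer from \citep{bhlm}. Lemma~\ref{lem:table} is a simple case of memorization with $O(\sqrt N)$ neurons \citep{yun}. Lemma~\ref{lem:guess} uses Gordin's martingale method \citep{gordin}.

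Known VC bounds already imply that \emph{some} symmetric function of $n$ bits needs $\Omega(\sqrt n)$ parameters. The contribution here is that one exactly invariant two-neuron RNN attains this hardness at all large lengths and on average, and that no invariant RNN of constant size exceeds it, even for exact real outputs.

\section{Discussion}
On $n$ bits, the worst-case cost of replacing an invariant RNN of constant size by DeepSets is $\Theta(\sqrt n)$ parameters or $\Theta(n^{1/3})$ neurons. At depth $L_0\le L\le n^{1/2-\delta}$ it is $\Theta(n/(L\log n))$ parameters. Two recurrent neurons attain all three bounds.

Like the result of \citep{ckbg}, these statements count neurons and real parameters. The hard instances use $\Theta(n)$ bits of precision, in the initial state for Theorem~\ref{thm:main} and in the letters for Theorem~\ref{thm:alphabet}. They therefore give no separation in description length, and we draw no conclusion about sample complexity. Proposition~\ref{prop:precision} explains the obstacle to a version with fixed precision on bits.

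Two exponents remain open. For a fixed alphabet with at least three letters, our bounds on the number of DeepSets parameters do not match. For softmax attention, we do not know whether the exponent $1/4$ can be raised to $1/2$.

\appendix
\section*{Appendix A}
\subsection*{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Let $u(s)=s-\frac76$. We first show that for every $v\in\R^{n+1}$,
\begin{equation}\label{eq:subg}
\E\exp\Big(\sum_{k=0}^nv_ku(z_k)\Big)\le\exp\big(200\|v\|_2^2\big).
\end{equation}
For a bounded measurable function $\xi$ on $[0,2]$, define
\[
(P\xi)(s)=\begin{cases}\xi(2-s/2),&0\le s<1,\\[2pt] \frac12\xi(s-1)+\frac12\xi(2-s/2),&1\le s\le2.\end{cases}
\]
Changing variables on each branch of $T$ gives, for bounded measurable $\zeta$,
\[
\int\xi\cdot(\zeta\circ T)\,d\mu=\frac13\int_1^2\xi(s-1)\zeta(s)\,ds+\frac13\int_0^2\xi(2-s/2)\zeta(s)\,ds=\int(P\xi)\,\zeta\,d\mu .
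\]
Since $P1=1$, the map $T$ preserves $\mu$. Iterating the identity gives $\E[\xi(z_k)\mid z_{k+j}]=(P^j\xi)(z_{k+j})$. Here and below we ignore null sets.

Consider functions equal to $-2a+b(s-\frac12)$ on $[0,1)$ and to $a+d(s-\frac32)$ on $[1,2]$. Substitution shows that $P$ preserves this family and acts on it by
\[
(a,b,d)\ \mapsto\ \Big(-\frac a2-\frac d8,\ -\frac d2,\ \frac b2-\frac d4\Big).
\]
This multiplies $\max\{|a|,|b|,|d|\}$ by at most $3/4$. The function $u$ has $(a,b,d)=(\frac13,1,1)$. Hence $|P^ju|\le\frac52(\frac34)^j$.

Let $Z=\sum_kv_ku(z_k)$, with $v_k=0$ for $k>n$, and set
\[
Z_j=\E[Z\mid z_j]=\sum_{k\le j}v_k(P^{j-k}u)(z_j)+\sum_{k>j}v_ku(z_k).
\]
Then $Z_0=Z$, and $Z_j\to0$ uniformly. Since $z_{j+1}$ is a function of $z_j$, we have $\E[Z_j\mid z_{j+1}]=Z_{j+1}$. The terms with $k>j$ cancel in $Z_j-Z_{j+1}$, so
\[
|Z_j-Z_{j+1}|\le\beta_j:=5\sum_{k\le j}|v_k|\big(\tfrac34\big)^{j-k}.
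\]
Hoeffding's lemma, applied conditionally on $z_{j+1}$, gives $\E e^{Z_j}\le e^{\beta_j^2/2}\,\E e^{Z_{j+1}}$. Young's convolution inequality gives $\|\beta\|_2\le20\|v\|_2$. Together these prove \eqref{eq:subg}.

Now fix $y\in G$ and put $w_k=y_k-\frac76$. Then
\[
A(y)=2\sum_k\pi_kw_ku(z_k)-\sum_k\pi_kw_k^2.
\]
With $\lambda=1/(800p)$, the bound \eqref{eq:subg} yields
\[
\E e^{\lambda A(y)}\le\exp\Big(800\lambda^2\sum_k\pi_k^2w_k^2-\lambda\sum_k\pi_kw_k^2\Big)\le1.
\]
Markov's inequality and a union bound over $G$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Take $M$ polynomials of degree at most $D$ in $W\le M$ variables, and record at each point which of them are positive. At most $2(2eMD/W)^W$ sign vectors occur \citep[Theorem 8.3]{ab}. When $M<W$ there are at most $2^W$. So for all $M,D,W\ge1$ the number of sign vectors is at most
\begin{equation}\label{eq:warren}
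(11MD)^W.
\end{equation}
A network in the lemma has at most $W$ edges and at most $n+1$ nodes, so there are $2^{O(W\log n)}$ graphs. Fix one. The rounded vector is determined by the signs of $\rho(k)-j/n$ for $0\le k\le n$ and $0\le j<2n$.

For each $k$ and each set $B$ of neurons, replace $\sigma$ by the identity on $B$ and by zero outside $B$. Every pre-activation and the output then become polynomials of degree at most $L$ in the parameters. Collect these pre-activations, and the output minus each $j/n$, over all $k$ and $B$. This gives at most $3n(n+1)2^U$ polynomials. Their signs determine which neurons are really active on each input, one neuron at a time in topological order. They therefore determine the rounded vector. By \eqref{eq:warren} there are $2^{O(W(U+\log n))}$ possibilities.

For the other bound, group the neurons into at most $L$ layers by depth. Once the activity of all earlier layers is fixed on all inputs, the pre-activations of the next layer are at most $n(n+1)$ fixed polynomials of degree at most $L\le n$. By \eqref{eq:warren}, each layer multiplies the number of possibilities by $n^{O(W)}$. The output thresholds do the same. The total is $2^{O(WL\log n)}$.
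\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $m=\lceil\sqrt N\rceil$ and pad the table to $m^2$ entries. Write $\lfloor k/r\rfloor=j_1m+j_2$ with $0\le j_1,j_2<m$. Thresholds of $k$ at multiples of $mr$ give the one-hot vector $e$ of $j_1$, and hence $k-j_1mr$. Thresholds of this number at multiples of $r$ give the one-hot vector $e'$ of $j_2$. The required vector is
\[
\sum_{j<m}e'_j\Big(\sum_{i<m}e_i\,v_{im+j}\Big).
\]
Each inner sum is linear in $e$, and each product with $e'_j$ takes $D$ gates. In total there are $O(Dm)$ neurons and $O(Dm^2)$ parameters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
For a set $B$ of neurons, replace $\sigma$ by the identity on $B$ and by zero elsewhere. Let $\ell_{B,i}$ be the resulting pre-activation of neuron $i$, and let $\Lambda_B$ be the resulting output. These are affine in the input. Choose $\gamma>0$ smaller than every positive pre-activation of the original network on the finite set, and put
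\[
V_B=\sum_{i\in B}\sigma(\gamma-\ell_{B,i})+\sum_{i\notin B}\sigma(\ell_{B,i}).
\]
By induction in topological order, $V_B$ vanishes at a point of the set exactly when $B$ is the set of active neurons there. For large $M$, the output on the finite set therefore equals, coordinatewise,
\[
\sum_B\big[\sigma(\Lambda_B-MV_B)-\sigma(-\Lambda_B-MV_B)\big].
\]
This network has depth at most three, with $O(D^2(u+1))$ parameters for each $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sort}]
Choose a linear functional that takes distinct values on the letters. Applying one narrow hat function per letter gives a one-hot encoder $\varphi$ with $O(q)$ parameters. The decoder receives the counts $n_1,\dots,n_q$ and computes the partial sums $b_j=\sum_{i<j}n_i$ one after another.

Form two lists of records, each record carrying a flag that identifies its list. The first list holds letter $j$ with key $(q+1)b_j+j$, for $1\le j\le q$. The second holds a clock tick with key $(q+1)t$, for $1\le t\le n$. Both lists are sorted, and all keys are distinct integers. Batcher's network \citep{batcher} merges them with $O((n+q)\log(n+q))$ compare-and-swap operations. Each operation takes a constant number of thresholds and gates.

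Letter $j$ precedes tick $t$ exactly when $b_j<t$. The last letter before tick $t$ is thus the $t$-th element of the sorted input. The decoder scans the merged list, using gates to remember the last letter and to apply $f$ to it at each tick. It then applies $g$. The scan takes $O(n+q)$ parameters and returns the output of the RNN on the sorted input, which by invariance is its output on the given input.
\end{proof}

\end{document}
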